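# The learning curve of random forests on a high-dimensional noisy Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting test error of random forests of fully grown Gini trees, with a fixed number of candidate features per node, on a mixture of two Gaussians whose signal is spread over all $d$ coordinates. With $n\propto d$ samples, where linear classifiers already learn, the forest is no better than a coin. It learns at the scale $n\asymp d\log d$, where we give its error in closed form. At all larger polynomial sample sizes it stays strictly above the Bayes error. The logarithm is caused by cuts near the ends of a node. Forbidding these cuts restores learning at $n\asymp d$, again with an exact formula. Rotating the data independently for each tree makes the forest Bayes-optimal for equal clusters at every ratio $n/d$, even though it interpolates.

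## I. Introduction

Most exact results on high-dimensional classification concern minimizers of a convex loss. A standard benchmark is the mixture
$$\mathbf x_i=y_i\frac{\mathbf v^*}{\sqrt d}+\sqrt\Delta\,\mathbf z_i,\qquad i=1,\dots,n,\tag{1}$$
where $\mathbf v^*$ and the $\mathbf z_i$ are independent standard Gaussian vectors in $\mathbb R^d$. There are $n_\pm$ samples with label $\pm1$, and $n_+/n\to\rho\in(0,1)$. For $\rho=1/2$ and $n/d\to\alpha$, the smallest achievable test error is [1, 2]
$$\varepsilon^{\rm BO}=Q\Big(1\big/\sqrt{\Delta+\Delta^2/\alpha}\Big),\tag{2}$$
where $Q=1-\Phi$ is the Gaussian tail function.

Mignacco, Krzakala, Lu and Zdeborová [1] asked how far common classifiers are from this value. They found that weakly regularized linear classifiers miss it, whereas an infinitely strong ridge penalty performs like Hebb's rule and attains it. For unequal clusters, the same limit simply predicts the larger class.

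We answer their question for random forests [3]. A forest of trees that fit every label looks like the opposite of an infinitely regularized classifier. We show that it is nevertheless a Hebb rule, in a feature space that can be computed.

Fix an integer $M\ge1$ and a fraction $\omega\in[0,1/3]$. A tree is grown as follows.

1. Draw $s/2$ samples from each class without replacement, as in balanced forests [4]. If $n_+=n_-$ and $s=n$, this is the whole data set.
2. At each node containing both labels, draw $M$ distinct candidate features uniformly. If the node holds $m$ samples, consider the cuts along these features that leave $k$ samples on the left, with $0<k<m$ and $\omega m\le k\le(1-\omega)m$. Take the cut that most decreases the Gini impurity, breaking ties at random.
3. Every threshold between the $k$th and $(k+1)$th sorted values realizes this cut. Place it at the upper end of that gap with probability $k/m$, and at the lower end otherwise.

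The choice $\omega=0$ is the unrestricted CART rule, and $\omega>0$ is the regularity constraint of [5]. Let $F(\mathbf x)\in[-1,1]$ be the expected vote of a tree given the data. The forest predicts $\operatorname{sign}F$. Its error $\varepsilon_{\rm gen}$ is the probability of misclassifying a new sample, averaged over $\mathbf v^*$ and the training set.

**Contributions and related works —** Our main result is the limit of $\varepsilon_{\rm gen}$ for unrestricted trees, from linear to arbitrary polynomial sample sizes. We then find the exact effect of three regularizers: subsampling, the constraint $\omega>0$, and random rotations [6].

Breiman observed experimentally that forests can approach the Bayes error with many weak binary inputs [3, §9]. The theory of adaptive forests has mostly addressed consistency and rates [7, 8], or error expansions for idealized splits [9]. Wyner et al. [10] proposed that interpolating forests generalize by self-averaging, and Mentch and Zhou [11] that their randomness acts as a penalty. Interpolating median forests are consistent [12], while deep forests can be inconsistent [13]. A breakdown of axis-aligned forests with few samples is studied in [14]. Exact errors on Gaussian mixtures are known for some ensembles with linear scores [15, 16]. To our knowledge, the literature has no exact learning curve for CART forests with $n$ within a logarithm of $d$.

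The preference of CART for end cuts is classical [17]. Cattaneo, Klusowski and Tian [18] bound the law of the cut location and conjecture that it is log-uniform. We need a local form of this law, together with the conditional mean of the labels.

Several tools are borrowed. Hoeffding decompositions over samples were applied to forests in [5, 19]. The Ornstein–Uhlenbeck description of standardized sums is due to Darling and Erdős [20]. Monotonicity of the location of a maximum with respect to the window appears in [21].

## II. Main theoretical results

Throughout, $d\to\infty$, $cd\le n\le d^C$, and $s$ is even with $d^c\le s\le2\min(n_+,n_-)$. Put
$$L=\log\min(s,d),\qquad n_e=\frac{4n_+n_-}{n},\qquad \alpha_e=4\rho(1-\rho)\alpha .$$
Let $\gamma$ be the standard Gaussian measure and $\phi$ its density. For $t\in(0,1)$ and $\ell=\log\frac t{1-t}$, define the normalized step function
$$g_\ell(x)=\frac{\mathbf 1\{\Phi(x)>t\}-(1-t)}{\sqrt{t(1-t)}}\in L^2(\gamma).$$
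For a kernel $K(x,x_0)$, write $\psi_K(x_0)=\int xK(x,x_0)\,d\gamma(x)$.

### A. Performance of random forests

Let $\psi=\int_{\mathbb R}\langle g_\ell,x\rangle g_\ell\,d\ell$. This is the odd function with
$$\psi'=\Big(\frac{\phi}{\Phi(1-\Phi)}\Big)^2 .$$
Set $A=\int x\psi\,d\gamma\approx3.34$ and $B=\int\psi^2d\gamma\approx11.7$.

**Theorem 1 (Unrestricted trees).** Let $\omega=0$ and $dL/n_e\to\kappa\in[0,\infty]$. For every fixed $M$,
$$\varepsilon_{\rm gen}\to Q\left(\frac{A}{\sqrt{B\Delta+\frac43\kappa\Delta^2}}\right).\tag{3}$$
In particular, $\varepsilon_{\rm gen}\to1/2$ if $n=o(d\log d)$.

For $\omega>0$, take independent white noises $W^1,\dots,W^M$ on $L^2(\gamma)$. Let $(W^*,\ell^*)$ maximize $|W^a(g_\ell)|$ over $a\le M$ and $|\ell|\le\log\frac{1-\omega}\omega$. Define $K_\omega\in L^2(\gamma\otimes\gamma)$ by
$$\langle K_\omega,f\otimes f_0\rangle=\mathbb E\big[W^*(f)\,W^*(g_{\ell^*})\,\langle g_{\ell^*},f_0\rangle\big].$$
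Set $A_\omega=\langle\psi_{K_\omega},x\rangle$, $B_\omega=\|\psi_{K_\omega}\|^2$ and $C_\omega=\|K_\omega\|^2$.

**Theorem 2 (Trees without end cuts).** Let $\omega>0$ and $n/d\to\alpha\in(0,\infty)$. Then $A_\omega>0$ and
$$\varepsilon_{\rm gen}\to Q\left(\frac{A_\omega}{\sqrt{B_\omega\Delta+C_\omega\Delta^2/\alpha_e}}\right).\tag{4}$$

### B. Rotations and the Bayes-optimal estimator

In a *rotated forest*, each tree sees the training and test points after its own independent Haar rotation.

**Theorem 3 (Rotated forests).** Let $\omega\in[0,1/3]$ and $n/d\to\alpha\in(0,\infty)$. On a new sample $\mathbf x_0$, the rotated forest predicts $\operatorname{sign}\big((\bar{\mathbf x}_+-\bar{\mathbf x}_-)^\top\mathbf x_0\big)$ with probability tending to one, where $\bar{\mathbf x}_\pm$ are the class means. Its error tends to $Q\big(1/\sqrt{\Delta+\Delta^2/\alpha_e}\big)$. For $\rho=1/2$ this is the Bayes-optimal error (2).

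### C. The forest as a Hebb rule

Rescaling does not change the trees, so from now on we write
$$\mathbf x_i=y_i\boldsymbol\mu+\mathbf z_i,\qquad \mu_j\sim\mathcal N(0,\sigma^2),\qquad \sigma^2=1/(\Delta d).$$
Under the *reference law* $\mathbb P$, the test point $\mathbf x_0$ is standard Gaussian and independent of everything else. The columns $\mathbf c_j=(\mu_j,(x_{ij})_{i\le n},x_{0j})$ are then i.i.d. Define
$$f_K(\mathbf c_j)=\frac1{2n_+}\sum_{y_i=1}K(x_{ij},x_{0j})-\frac1{2n_-}\sum_{y_i=-1}K(x_{ij},x_{0j}).$$

**Proposition 1.** Assume $\omega=0$, or $\omega>0$ and $n=O(d)$. There are a number $c_d>0$ and a deterministic kernel $K$, centered in $x$ and bounded by a power of $d$, such that
$$\frac d{c_d}F(\mathbf x_0)-\sum_{j=1}^df_K(\mathbf c_j)\to0\quad\text{in }L^2(\mathbb P).\tag{5}$$
Moreover $\|\int K(\cdot,x_0)\,d\gamma(x_0)\|\to0$. If $\omega>0$, then $c_d\asymp L$ and $K\to K_\omega$. If $\omega=0$, then $c_d=\frac6{\pi^2}L\log L$, $\psi_K\to\psi$, and
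$$\|K-K^*\|=o(\sqrt L),\qquad K^*=\int_{-L}^L\Big(1-\frac{|\ell|}L\Big)g_\ell\otimes g_\ell\,d\ell .\tag{6}$$

Balancing the classes in step 1 is necessary.

**Proposition 2.** Let $\rho\ne1/2$ and $n/d\to\alpha\in(0,\infty)$. If every tree is grown on the whole data set, then $\varepsilon_{\rm gen}\to\min(\rho,1-\rho)$.

## III. Proof sketches

Complete proofs are in the appendices. There are three ingredients.

### A. Averaging over features and samples

Follow the test point down a tree. On pure noise, step 3 makes the mean label of its current node a martingale. The path reads only polylogarithmically many columns, so $F$ is essentially a U-statistic in the columns. The martingale structure makes its terms of order two and higher negligible.

For a given column, the node at which it is used is a random subset of the samples. A second Hoeffding decomposition, now over samples, gives (5).

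### B. A split of pure noise

In the coordinate $\ell$, the standardized split statistic at a node of size $m$ is close to a stationary Ornstein–Uhlenbeck process on $[-\log m,\log m]$. The best cut is locally uniform on this interval. Given its location, the labels are on average aligned with the corresponding step function. One split therefore contributes a multiple of $\int_{-\log m}^{\log m}g_\ell\otimes g_\ell\,d\ell$ to the kernel.

### C. Summing over scales

All scales of node size contribute equally to leading order, which gives the triangular weight in (6). Only bounded values of $\ell$ carry signal, but all values carry noise. Indeed $\langle g_\ell,g_{\ell'}\rangle=e^{-|\ell-\ell'|/2}$, so
$$\|K^*\|^2\sim\tfrac43L.\tag{7}$$
This is the source of the logarithm in Theorem 1.

## IV. Consequences of the formulas

**Sample complexity —** For equal clusters and $s=n$, formula (3) is numerically
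$$Q\Big(1\Big/\sqrt{1.045\,\Delta+0.119\,\Delta^2\,d\log d/n}\Big).$$
Comparison with (2) shows two separate losses. The estimation term has an extra logarithm. In addition $B>A^2$, because $\psi$ is not linear. The forest therefore stays above the oracle error $Q(1/\sqrt\Delta)$ at every polynomial sample size.

**Weak and strong regularization —** For unrestricted trees, changing the fixed value of $M$ or subsampling a constant fraction has no effect on the limit. Subsamples of size $d^a$ with $a<1$ multiply the required sample size by exactly $a$. Any $\omega>0$ removes the logarithm. It does not give optimality, since $\psi_{K_\omega}$ is bounded and hence $A_\omega^2<B_\omega\le C_\omega$.

**Interpolation —** When $n_+=n_-$ and $s=n$, every tree fits all training labels. With unrestricted splits and $n\propto d$, the axis-aligned forest is at chance while the rotated forest is Bayes-optimal. The latter realizes the self-averaging proposed in [10].

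**Cluster sizes —** Proposition 2 reproduces the plateau found in [1] at infinite ridge penalty. Balanced subsamples remove this collapse to the majority class, with effective sample size $4\rho(1-\rho)n$.

**Scope —** Since $c_d\to\infty$, the theorems also hold with $d^2$ or more trees, whose Monte Carlo error is $O(1/d)$. Our error terms decay very slowly, so (3) is not a numerical prediction for moderate $d$. We do not treat bootstrap resampling, midpoint thresholds, or $M$ growing with $d$.

## Appendix A: Derivation of the generalization error formulas

Constants may depend on all fixed parameters. The notation $\tilde O$ hides powers of $L\asymp\log d$, and $\|\cdot\|$ denotes an $L^2$ or Hilbert–Schmidt norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-C})$ for every $C$. Our variables have moments bounded by powers of $d$, so such failures are negligible in all estimates.

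We deduce Theorems 1 and 2 from Proposition 1, starting with $\omega=0$. Write $f_K(\mathbf c_j)=\bar f_j+V_j$, where $\bar f_j$ is the conditional mean given $(\mu_j,x_{0j})$. For $|\mu_j|\le1$,
$$\bar f_j=\int K(x,x_{0j})e^{-\mu_j^2/2}\sinh(\mu_jx)\,d\gamma(x)=\mu_j\psi_K(x_{0j})+O\big(|\mu_j|^3\|K(\cdot,x_{0j})\|\big).$$
All terms are odd in $\mu_j$, hence centered. It follows that $\sum_j\bar f_j=\sum_j\mu_j\psi(x_{0j})+o(1)$ in $L^2$.

Each $V_j$ is a sum of $n$ conditionally independent centered terms. The conditional density of $x_{ij}$ with respect to $\gamma$ is $1+o(1)$ w.o.p. Therefore
$$\mathbb E\Big(\sum_jV_j\Big)^2=\frac d{n_e}\big((1+o(1))\|K\|^2+o(1)\big).\tag{8}$$
The same identity holds for any polynomially bounded kernel centered in $x$. If $\kappa=0$, the sum is negligible.

If $\kappa>0$, restrict the integral defining $K^*$ to $|\ell|\le(1-\epsilon)L$ and call the result $K^\epsilon$. By (6) and (8), replacing $K$ by $K^\epsilon$ causes a relative $L^2$ error that vanishes as $d\to\infty$ and then $\epsilon\to0$. Since $|g_\ell|\le e^{|\ell|/2}$, both $|K^\epsilon|$ and $\|K^\epsilon(\cdot,x_0)\|^2$ are $O(d^{1-\epsilon})$. For this kernel,
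$$\sum_j\mathbb EV_j^4\lesssim dL\Big(\frac{d^{1-\epsilon}}{n^2}+\frac{d^{2-2\epsilon}}{n^3}\Big)=o\big((dL/n)^2\big),$$
which is Lyapunov's condition.

Thus for $\kappa<\infty$ the pair $(dF/c_d,\ \boldsymbol\mu^\top\mathbf x_0)$ is asymptotically a centered Gaussian under $\mathbb P$. By (7), its variances are $B/\Delta+\frac43\kappa$ and $1/\Delta$, and its covariance is $A/\Delta$.

The true law with test label $y_0$ has density $\exp(y_0\boldsymbol\mu^\top\mathbf x_0-|\boldsymbol\mu|^2/2)$ with respect to $\mathbb P$, and $|\boldsymbol\mu|^2\to1/\Delta$. It is therefore contiguous to $\mathbb P$. By Le Cam's third lemma, it shifts the limiting mean of $dF/c_d$ to $y_0A/\Delta$ and preserves the variance. This gives (3). For $\kappa=\infty$, divide also by $\sqrt{dL/n_e}$. The shift then vanishes and the error tends to $1/2$.

For $\omega>0$, approximate $K_\omega$ by bounded kernels and argue in the same way to get (4). To see that $A_\omega>0$, regard $\Psi=\frac12\max_{a,\ell}W^a(g_\ell)^2$ as a function of the standard Gaussian $S=W^1(x)$, with all orthogonal components fixed. It is convex and grows quadratically. Hence $A_\omega=M\,\mathbb E[S\Psi'(S)]>0$. ∎

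## Appendix B: Bayes-optimality under rotations

The law $\mathbb P$ is rotation invariant, so averaging over rotations is a contraction on $L^2(\mathbb P)$. By (5), the rotated forest satisfies
$$\frac{F_{\rm rot}}{c_d}=\frac1{2n_+}\sum_{y_i=1}\bar K(\mathbf x_i,\mathbf x_0)-\frac1{2n_-}\sum_{y_i=-1}\bar K(\mathbf x_i,\mathbf x_0)+o(1/d).$$
Here $\bar K(\mathbf x,\mathbf x_0)=\mathbb E_{\mathbf w}K(\mathbf w^\top\mathbf x,\mathbf w^\top\mathbf x_0)$, with $\mathbf w$ uniform on the unit sphere.

Let $K_{ab}$ be the coefficients of $K$ in the orthonormal Hermite basis. We have $K_{0b}=0$, and odd total degrees average to zero. Thus
$$\bar K=K_{11}\frac{\mathbf x^\top\mathbf x_0}d+\frac{K_{20}}{\sqrt2}\Big(\frac{|\mathbf x|^2}d-1\Big)+\bar K',$$
where $\bar K'$ collects the total degrees at least four. By Proposition 1, $K_{11}$ has a positive limit and $K_{20}\to0$. The $K_{20}$ term contributes $O(|K_{20}|/\sqrt{nd})=o(1/d)$.

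For standard Gaussian arguments and an independent copy $\mathbf w'$ of $\mathbf w$,
$$\|\bar K'\|^2\le\|K\|^2\,\mathbb E(\mathbf w^\top\mathbf w')^4=\tilde O(d^{-2}).$$
The marginal law $\mathcal N(0,(1+\sigma^2)I)$ of $\mathbf x_i$ has relative density at most $2$ w.o.p. So the contribution of $\bar K'$ fluctuates by $\tilde O(d^{-3/2})$ around its mean given $(\boldsymbol\mu,\mathbf x_0)$.

That mean is obtained by replacing the Hermite polynomial of degree $a$ in the first variable by $(\mathbf w^\top\boldsymbol\mu)^a/\sqrt{a!}$, and keeping only odd $a$. The terms with $b=1$ have $a\ge3$, and their second moment is $\tilde O(d^{-3})$. The terms with $b\ge3$ have second moment at most
$$C\|K\|^2\,\mathbb E\big[|\mathbf w^\top\boldsymbol\mu|\,|\mathbf w'^\top\boldsymbol\mu|\,|\mathbf w^\top\mathbf w'|^3\big]=\tilde O(d^{-5/2}).$$

Hence $dF_{\rm rot}/c_d=K_{11}\hat{\boldsymbol\mu}^\top\mathbf x_0+o(1)$ in probability, where $\hat{\boldsymbol\mu}=(\bar{\mathbf x}_+-\bar{\mathbf x}_-)/2$. Contiguity transfers this to the true law. Finally, $\hat{\boldsymbol\mu}^\top\boldsymbol\mu\to1/\Delta$ and $|\hat{\boldsymbol\mu}|^2\to1/\Delta+1/\alpha_e$. This proves Theorem 3. ∎

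## Appendix C: Details of proofs

We now prove Propositions 1 and 2. Set $(\chi,R)=(\sqrt{2\log L},\,L)$ if $\omega=0$, and $(\chi,R)=(1,1)$ if $\omega>0$. In both cases $c_d\asymp\chi^2L$.

### 1. Basic estimates for one split

A node has *type* $(m,p)$ if it holds $m$ samples with mean label $p$. In Lemmas 1–4, the node is impure and its candidates are independent columns, independent of the node.

For one candidate, let $x_{(1)}<\dots<x_{(m)}$ be the sorted values, $\eta$ the correspondingly sorted labels, and $Y=\eta-p\mathbf 1$. With $t=k/m$ and $\ell_k=\log\frac t{1-t}$, put
$$e_k(r)=\frac{\mathbf 1\{r>k\}-(1-t)}{\sqrt{mt(1-t)}},\qquad Z_k=\langle e_k,Y\rangle .$$
Then $\langle e_k,e_{k'}\rangle=e^{-|\ell_k-\ell_{k'}|/2}$, and the Gini decrease is proportional to $Z_k^2$. A star marks the winning cut, and $\hat Y=Z_*e_*$.

If exactly $k$ values lie below the test value, let $r_0=k$ with probability $k/m$ and $r_0=k+1$ otherwise. By step 3 of the algorithm, the test point follows the sample of rank $r_0$ in the winning column. The mean label of its node therefore changes by $\delta=\hat Y(r_0)$.

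Let $\mathbb P_0$ be the law with $\boldsymbol\mu=0$. Under $\mathbb P_0$, each $\eta$ is a uniform arrangement, independent of the sorted values and of $r_0$. Moreover $r_0$ is uniform on $\{1,\dots,m\}$. Hence
$$\mathbb E_0[\delta\mid\text{all arrangements}]=0.\tag{9}$$
The likelihood ratio of $\mathbb P$ to $\mathbb P_0$ for the $m$ values of one column is
$$\Lambda=(1+\beta)^{-1/2}\exp\frac{\beta S^2}{2(1+\beta)},\qquad\beta=\sigma^2m,\quad S=\frac1{\sqrt m}\sum_iy_ix_i .\tag{10}$$
For $\beta\le1/10$ we have $\|\Lambda\|_5\lesssim1$ and $\|\Lambda-1\|_2\lesssim\beta$.

Given $\mu_j$ and the sorted values, $\eta$ consists of independent signs with means $\pi_r=\tanh(\mu_jx_{(r)}+b)$, conditioned to have sum $mp$. We choose $b$ so that $\sum_r\pi_r=mp$. Write $Z_k=\langle e_k,\pi\rangle+Z_k^\circ$.

**Lemma 1.** For such conditioned signs, every unit vector $u$ and every $\lambda\ge1$,
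$$\mathbb P(|\langle u,\eta-\pi\rangle|\ge\lambda)\lesssim\sqrt m\,e^{-\lambda^2/2}.$$
If $\max_r|\pi_r|\le1/2$, the factor $\sqrt m$ can be replaced by $\lambda$. In that case, the oscillation of $Z^\circ$ on an $\ell$-interval $I$ of length at most one is sub-Gaussian at scale $\sqrt{|I|}$. Also, for unit intervals $J,J'$ at distance $w$,
$$\mathbb P(\max_J|Z^\circ|\ge\lambda)\lesssim\lambda^Ce^{-\lambda^2/2},\qquad
\mathbb P(\max_J|Z^\circ|\ge\lambda,\ \max_{J'}|Z^\circ|\ge\lambda)\lesssim\lambda^Ce^{-\lambda^2/(1+e^{-w/2})}.$$

*Proof.* Before conditioning, Hoeffding's lemma gives $\mathbb Ee^{\lambda\langle u,\eta-\pi\rangle}\le e^{\lambda^2/2}$. Conditioning multiplies the left side by the ratio of the probabilities of $\{\sum_r\eta_r=mp\}$ under the tilted and untilted laws.

The denominator is at least $c/\sqrt m$, because a sum of independent Bernoulli variables with integer mean has its mode at the mean [22]. The numerator is at most one. It is $O(m^{-1/2})$ if $\max|\pi_r|\le1/2$ and $\lambda^2\le m/4$, since three quarters of the tilted signs then have variance bounded below. For larger $\lambda$, use $\sqrt m\le2\lambda$. Markov's inequality gives both tail bounds.

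The oscillation bound follows by chaining, since $|e_k-e_{k'}|^2\le|\ell_k-\ell_{k'}|$. For the last two bounds, cut the intervals into pieces of length about $\lambda^{-4}$. On each piece the oscillation exceeds $C/\lambda$ with probability $O(e^{-\lambda^2})$. Apply the tail bound to $u=e_k$ and to $u\propto e_k\pm e_{k'}$. ∎

Let $\mathcal T$ denote the training values and tie-breaks. Put $\chi_m=\chi$ if $|p|\le1/4$, and $\chi_m=\sqrt{\log m}$ otherwise.

**Lemma 2.** The following bounds hold, also when some candidates have $\mu_j=0$.

1. $\|\mathbb E[\delta^2\mid\mathcal T]^{1/2}\|_4\lesssim\min(\chi_m,\sqrt{\log m})/\sqrt m+\sigma$.
2. The test point enters a child of relative size at most $t$ with probability $O(t)$.
3. W.o.p., $|\mathbb E[\delta\mid\mathcal T]|=\tilde O(1/m+1/d)$.
4. $|\mathbb E\delta|\lesssim d^{-0.6}$.

*Proof.* We have $|\langle e_k,\pi\rangle|\le|\mu_j|(\sum_ix_i^2)^{1/2}$. With Lemma 1, this gives $\|Z_*\|_8\lesssim\min(\chi_m,\sqrt{\log m})+\sqrt\beta$, and $|Z_*|=\tilde O(1+\sqrt\beta)$ w.o.p.

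Let $\Omega$ be the maximum over candidates and cuts of $\Phi(x_{(k+1)})/t+Q(x_{(k)})/(1-t)$. Under $\mathbb P_0$ it has bounded moments, by the exponential representation of uniform order statistics. The signal moves each order statistic by at most $|\mu_j|$, which w.o.p. multiplies $\Phi$ and $Q$ by $1+\tilde O(\sigma)$. So the moments remain bounded under $\mathbb P$.

Given $\mathcal T$, a child of relative size $t$ is entered with probability at most $\Omega t$. Consequently $\mathbb E[\delta^2\mid\mathcal T]\le\Omega Z_*^2/m$. This proves items 1 and 2.

By Bernstein's inequality, w.o.p. both $\Phi(x_{(k)})$ and $\Phi(x_{(k+1)})$ equal $t+\tilde O\big(\sqrt{t(1-t)/m}+\sigma t(1-t)\big)$ for all $k$. Hence $\mathbb E[e_k(r_0)\mid\mathcal T]=\tilde O(1/m+\sigma/\sqrt m)$. This proves item 3, and item 4 for $m>d^{3/4}$. For smaller $m$, (9), (10) and Cauchy–Schwarz give $|\mathbb E\delta|=\tilde O(\beta/\sqrt m)=\tilde O(d^{-5/8})$. ∎

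### 2. A split of pure noise

For a column $\mathbf c$ restricted to the node, define
$$h(\mathbf c)=M\,\mathbb E_0\big[\delta\,\mathbf 1\{\text{candidate 1 wins}\}\mid\text{candidate 1}=\mathbf c\big].$$
At a fixed test value $x_0$, take its Hoeffding decomposition in the training values under $\mathbb P_0$:
$$h=h_\emptyset(x_0)+\sum_ih_i(x_i,x_0)+h',$$
where $h'$ collects the orders two and higher. Let $m'$ be the size of the child entered by the test point, and set
$$K_{m,p}(x,x_0)=\sum_iy_ih_i(x,x_0),\qquad H_{m,p}=\mathbb E_0\log(m/m').$$
For $m=O(d)$, Bessel's inequality and Lemma 2 give
$$\|K_{m,p}\|\le\sqrt m\|h\|\lesssim\sqrt{\log m},\qquad\Big\|\int K_{m,p}\,d\gamma(x_0)\Big\|=\tilde O(m^{-1/2}).\tag{11}$$

Write $\tau=\log m$ and $\zeta=\sqrt{2\log\tau}$. For an arbitrary fixed $C_0$, call a type *regular* if $|p|\le\tau^{C_0}/\sqrt m$.

**Lemma 3.** The following limits hold as $m\to\infty$, uniformly over regular types. If $\omega>0$, then $K_{m,p}\to K_\omega$ and $H_{m,p}\to H_\omega$ for a constant $H_\omega>0$. If $\omega=0$, then
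$$H_{m,p}\sim\frac{\pi^2}{6\tau},\qquad K_{m,p}=\frac{\zeta^2}{2\tau}\Big(\int_{-\tau}^\tau g_\ell\otimes g_\ell\,d\ell+o(\sqrt\tau)\Big),\qquad\psi_{K_{m,p}}=\frac{\zeta^2}{2\tau}(\psi+o(1)).$$

*Proof.* All probabilities are under $\mathbb P_0$.

**Step 1: reduction to ranks.** Let $\Gamma=\mathbb E[\hat YY^\top]$, where $Y$ belongs to the winning candidate. Pick a uniform sample of the node, with value $x$ and rank $r$. The pair $(r_0,r)$ is uniform on $\{1,\dots,m\}^2$. Hence the map
$$\Gamma\mapsto m\,\mathbb E[\Gamma(r_0,r)\mid x,x_0]$$
is a contraction into $L^2(\gamma\otimes\gamma)$. After centering in $x$, the image of $\Gamma$ is $\sum_i(y_i-p)h_i$. This differs from $K_{m,p}$ by $O(|p|\sqrt\tau)$.

The indicators $\mathbf 1\{r>k\}$ and $\mathbf 1\{\Phi(x)>t\}$ differ with probability $O(\sqrt{t(1-t)/m})$, and likewise for $(r_0,x_0)$. Also, $r$ is independent of $(r_0,x_0)$, and $x_0$ is independent of $(r,x)$. So the map sends $e_ke_k^\top$ to $g_{\ell_k}\otimes g_{\ell_k}+O((mt(1-t))^{-1/4})$.

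Next, $\psi_{K_{m,p}}=\mathbb E[h\sum_iy_ix_i\mid x_0]$. Put $\xi_r=\mathbb Ex_{(r)}/\sqrt m$. The standard bound $\sum_r\operatorname{Var}x_{(r)}\lesssim\log m$ shows that $\sum_iy_ix_i-\sqrt m\langle\xi,Y\rangle$ has norm at most $\tau^C$. Therefore
$$\psi_{K_{m,p}}=\sqrt m\,\mathbb E[(\Gamma\xi)(r_0)\mid x_0]+O(\tau^C/\sqrt m).$$
It remains to evaluate $\Gamma$ and $\Gamma\xi$. The vector $\xi$ is antisymmetric under reversal of ranks, and $\sum_{r\le tm}\xi_r^2\lesssim\sqrt t$. In particular $|\langle e_k,\xi\rangle|\lesssim e^{-|\ell_k|/4}$. Moreover $\langle e_k,\xi\rangle\to\langle g_\ell,x\rangle$ when $\ell_k\to\ell$.

For any random vector $V$ and any event $E$ of probability $P$, Cauchy–Schwarz and Lemma 1 give
$$\|\mathbb E[VY^\top;E]\|\lesssim\|V\mathbf 1_E\|\sqrt{P\log(e/P)}.\tag{12}$$

**Step 2: the case $\omega>0$.** By Donsker's theorem for random arrangements, the processes $Z$ converge jointly to $W^a(g_\ell)$. The limiting maximizer is almost surely unique, and Lemma 1 gives uniform integrability. This proves the convergence of $H_{m,p}$.

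It also shows that, up to an arbitrarily small mean-square error, $\hat Y$ is a function of the label sums over a fixed number of blocks of consecutive ranks. By (12), this error changes $\Gamma$ arbitrarily little. In the remaining term, $Y$ can be replaced by its block averages. The finite-dimensional central limit theorem then gives $K_{m,p}\to K_\omega$.

From now on $\omega=0$.

**Step 3: the location of the cut.** We use Chatterjee's embedding [23, Theorem 1.4]. It couples exchangeable signs of sum $mp$ with a Brownian bridge $\mathcal B$ so that, for small $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\max_k\Big|\sum_{r\le k}Y_r-\sqrt m\,\mathcal B(k/m)\Big|\Big)\le m^Ce^{C\lambda^2mp^2}.$$
Consider the window $|\ell|\le\tau-C\log\tau$, with $C$ large. Except with probability $\tau^{-10}$, the $M$ processes $Z$ are within $\tau^{-10}$ of independent stationary Ornstein–Uhlenbeck processes $U^a$ on this window, including between grid points. The covariance of $U^a$ is $e^{-|\ell-\ell'|/2}$, and the bounds of Lemma 1 hold for it too. Pieces of $U^a$ separated by gaps of length $100\log\tau$ are independent up to total variation $\tau^{-20}$.

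Call a cut *high* if $Z_k^2\ge\zeta^2-14\log\zeta$, and call an interval high if it contains a high cut. Use the same terms for $U$. A given point of the window is high with probability at least $c\zeta^6/\tau$. Sampling at spacing $100\log\tau$ shows that $[\tau/4,\tau/2]$ is high except with probability $O(\tau^{-10})$. For unit intervals $J,J'$ at distance $w$, Lemma 1 gives
$$\mathbb P(J\text{ high})\le\zeta^C/\tau,\qquad\mathbb P(J\text{ and }J'\text{ high})\le\zeta^C\tau^{-2/(1+e^{-w/2})}.\tag{13}$$

Let $I\subset\{|\ell|\le\tau-\sqrt\tau\}$ be an interval of length $1/\lceil\zeta\rceil$. Let $E_I^\pm$ be the event that candidate 1 wins, with $\ell_*\in I$ and $\pm Z_*>0$. We claim that, uniformly in $I$,
$$\mathbb P(E_I^\pm)\sim|I|/(4M\tau).\tag{14}$$

First consider $U$ on any window of length $T\sim2\tau$. Divide the window into blocks of length $\tau^{1/4}$, separated by gaps of length about $100\log\tau$. Each block is the best block with probability $(1+o(1))\tau^{1/4}/T$. By (13), a given block and some gap are both high with probability at most $\tau^{-1+o(1)}$. Thus any subinterval of length $\lambda\ge\tau^{1/3}$ contains the maximizer with probability $(1+o(1))\lambda/T$. The sign and the winning candidate are uniform by symmetry.

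Let $\varpi(a,b)$ be the probability that the maximum over $[-a,|I|+b]$ is attained in $[0,|I|]$ by $+U^1$. It is nonincreasing in $a$ and $b$. With $N=\lceil\tau^{1/3}/|I|\rceil$, the number $N\varpi(a,b)$ therefore lies between the two sums
$$\sum_{i=0}^{N-1}\varpi\big(a\pm i|I|,\ b\pm(N-1-i)|I|\big).$$
By stationarity, each sum concerns $N$ adjacent intervals in a single window. Each is thus $(1+o(1))N|I|/(4M\tau)$. This proves (14) for $U$.

To pass to $Z$, add to $U^1$, or subtract from it, a trapezoid of height $3\tau^{-10}$ over $I$ with ramps of width $1/\tau$. This absorbs the coupling error. It places the discrete event between the corresponding events for the shifted processes, with $I$ enlarged or shrunk by $O(1/\tau)$. By the Cameron–Martin theorem, each shift costs $O(\tau^{-9})$ in total variation. Finally, cuts outside the coupling window change the probability by at most $\tau^{-2+o(1)}$, by (13). This proves (14).

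Since $r_0$ is uniform, $H_{m,p}$ is the mean binary entropy of $t_*$. That entropy is $O(e^{-|\ell|/2})$, and its integral in $\ell$ is $\pi^2/3$. This gives $H_{m,p}\sim\pi^2/(6\tau)$.

**Step 4: the labels given the cut.** Fix $e=e_k$ with $\ell_k\in I$, and condition on $E_I^\pm$. By Lemma 1 and Step 3, $Z_*=\pm\zeta+O(1)$ and the oscillation of $Z$ on $I$ is $O(\sqrt\zeta)$, both in conditional mean square. Hence
$$\hat Y=\pm\zeta e+O(\sqrt\zeta),\qquad\pm\langle e,\mathbb E[Y\mid E_I^\pm]\rangle\ge\zeta-C\sqrt\zeta .$$
On the other hand, integrating the tail bound of Lemma 1 gives the level-1 inequality (compare [24, §5.4]):
$$|\mathbb E[Y\mid E_I^\pm]|\le\sqrt{2\log(1/\mathbb P(E_I^\pm))}+C\le\zeta+C'.$$
Together these force $\mathbb E[Y\mid E_I^\pm]=\pm\zeta e+O(\zeta^{3/4})$. Using (12), we obtain
$$\mathbb E[\hat YY^\top\mid E_I^\pm]=\zeta^2ee^\top+O(\zeta^{7/4}).$$

Let $\Gamma_J$ be the contribution to $\Gamma$ of $\ell_*\in J$, for a unit interval $J$. Write $e_\ell=e$ for $\ell\in I$. For $J\subset\{|\ell|\le\tau-\sqrt\tau\}$ we have shown
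$$\Gamma_J=\frac{\zeta^2}{2\tau}\Big(\int_J(1+o(1))\,e_\ell e_\ell^\top d\ell+O(\zeta^{-1/4})\Big).\tag{15}$$
For the other $O(\sqrt\tau)$ intervals, (12) and (13) give $\|\Gamma_J\|\le\zeta^C/\tau$.

The Gram matrix of the $e_k$ is the covariance of a Markov process. Hence the spaces $\operatorname{span}\{e_k:\ell_k\in J\}$ for intervals at distance $w$ have correlation at most $e^{-w/2}$. Consequently
$$\Big\|\sum_JV_J\Big\|^2\lesssim\sum_J\|V_J\|^2\tag{16}$$
whenever each $V_J$, or each of its columns, lies in the space attached to $J$. Summing the errors with (16) proves the formula for $K_{m,p}$.

**Step 5: distant cuts carry no signal.** Let $w_0=C_2\log\zeta$, with $C_2$ large. By (15), the intervals within distance $w_0$ of the origin contribute $\frac{\zeta^2}{2\tau}(\psi+o(1))$ to $\psi_{K_{m,p}}$.

Take $J$ at distance $w\ge w_0$ from the origin, and set $w'=\min(w/2,100\log\tau)$. Remove the cuts with $|\ell|\le w'$ from the competition. Apart from an event of probability $O(\tau^{-10})$, this affects a win in $J$ only when both $J$ and $[-w',w']$ are high. By (13), it changes $\Gamma_J\xi$ by at most $\tau^{-2+o(1)}$.

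The remaining cuts depend only on the labels at the outer ranks. Given those labels, the mean of $Y$ is constant on the inner ranks, over which $\xi$ sums to zero. We may therefore replace $\xi$ by its outer part, whose norm is $O(e^{-w'/4})$. By (12) and (13),
$$|\Gamma_J\xi|\le\zeta^C\tau^{-1}e^{-w'/4}+\tau^{-2+o(1)}.$$
By (16), these terms sum to $o(1/\tau)$ when $C_2$ is large. ∎

### 3. The path of the test point

Call a cut *balanced* if each child holds at least a small fixed fraction of the node. For $\omega>0$, every cut is balanced.

**Lemma 4.** Let $\omega=0$. The probability of a balanced cut is at least

1. $c(\log m)^{-C_1}$ for every type, if $\beta=O(1)$;
2. $c/\log m$ for regular types, if $\beta\le\chi^4$;
3. $c$, if $\beta>\chi^4$ and $p=o(1)$.

*Proof.* (1) Since $\Lambda\ge(1+\beta)^{-1/2}$, we may work under $\mathbb P_0$. It suffices to bound the probability that the best cut of a single candidate is balanced. Let $a$ be the number of minority labels and $v=a/m$. The case of bounded $m$ is trivial.

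If $a$ is bounded, all minority labels lie in the middle third with probability at least $c$. The best cut is then balanced, because $|Z_k|$ increases from either end until a minority label is reached.

For large $a$, put $\lambda=C\sqrt{\log\log a}$. By Stirling's formula, the first half contains between $a/2+\lambda\sqrt a$ and $a/2+2\lambda\sqrt a$ minority labels with probability at least $e^{-C'\lambda^2}$. Condition on this count. We claim that, with probability at least $1/2$, the number of minority labels in each of the first and last $k$ positions is within $\frac12\lambda\sqrt{vk}$ of its mean, for all $k\le m/100$.

- For $vk\le1/\lambda$, there is no minority label with probability $1-O(1/\lambda)$.
- Each of the $O(\log\lambda)$ dyadic ranges with $1/\lambda\le vk\le\lambda^2$ fails with probability $O(\lambda^{-2})$, by Doob's inequality.
- Each of the other $O(\log a)$ ranges fails with probability $O(e^{-c\lambda^2})$, by the maximal Bernstein inequality for sampling without replacement.

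On this event, the cuts with $\min(k,m-k)\le m/100$ have $|Z_k|$ below half of the central value. That value is at least $(4-o(1))\lambda\sqrt v$.

(2) For $\beta\le1$, use (14) on $[-1,1]$ and the lower bound on $\Lambda$. For $1\le\beta\le\chi^4$ and $I\subset[-1,1]$, Step 4 gives
$$|\mathbb E_0[S\mid E_I^\pm]|=|\langle\xi,\mathbb E_0[Y\mid E_I^\pm]\rangle|\ge c\zeta .$$
By (10) and Jensen's inequality, $\mathbb P(E_I^\pm)/\mathbb P_0(E_I^\pm)\ge(1+\beta)^{-M/2}e^{c\zeta^2}$. This exceeds one because $\zeta\sim\chi$.

(3) With probability at least $c$, all candidates satisfy $\sigma\le|\mu_j|\le2\sigma$ and $\max_k|Z_k^\circ|\le C\chi=o(\sqrt\beta)$. Since $p=o(1)$, w.o.p. the increments of $\pi$ are $(1+o(1))\mu_j$ times those of $x_{(\cdot)}$. So $|\langle e_k,\pi\rangle|\ge c\sqrt\beta$ at the center. By Hölder's inequality, it is at most $C\sqrt\beta\,(t(1-t))^{1/4}$ everywhere. The best cut is therefore balanced. ∎

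The *ideal path* is the path of the test point when every candidate is a new independent column. *Scale* $q$ consists of the sizes $2^q\le m<2^{q+1}$. Put $c_0=1/(2C_1+4)$ and $m_0=\exp(L^{c_0})$. For $\omega=0$, let
$$R_q=\begin{cases}q^{C_1}&2^q<m_0,\\ q&m_0\le2^q\le\chi^4/\sigma^2,\\ 1&2^q>\chi^4/\sigma^2.\end{cases}$$
For $\omega>0$, let $R_q=1$.

**Lemma 5.** W.o.p., the true and the ideal paths have at most $L^5$ steps, and all their nodes satisfy
$$|p|\le L^8(m^{-1/2}+d^{-1/2}).\tag{17}$$
Up to an event of negligible probability, the ideal path makes more than $i$ steps at scale $q$ with probability $O(e^{-ci/R_q})$.

*Proof.* Fix the subsample and a set of at most $L^5$ features. Given the values and means of these features, the labels are conditioned signs as in Lemma 1, with $\max|\pi_r|=O(L^7\sigma)$ w.o.p. There are $e^{O(L^6)}$ choices of the features and of the samples in a box along them. Lemma 1 with $\lambda=L^4$ and a union bound give (17) for every node of depth at most $L^5$.

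In particular, such nodes with $m_0\le m\le2\chi^4/\sigma^2$ are regular, with $C_0=9/c_0$. At each step, the candidates are all previously unread with probability at least $1/2$. By Lemma 4, the cut is then balanced with probability at least $c/L$. The path ends after $O(L)$ balanced cuts, and it leaves a scale after $O(1)$ of them. Both remaining claims follow. ∎

We stop all paths at depth $L^5$. Let $G(m,p)$ be the expected number of splits of the ideal path at type $(m,p)$. Exchanging the two classes of the subsample shows that $G(m,p)=G(m,-p)$. By Lemma 5, the total mass of $G$ at scale $q$ is $O(R_q)$.

### 4. Averaging over features

Index the steps by $u=(q,i)$, meaning the $i$th step at scale $q$. Give each step $M$ *slots* for its candidates, so that there are $D=\tilde O(1)$ slots. Let $T\in[-1,1]$ be the final mean label as a function of the columns in the slots, averaged over the remaining randomness of the tree.

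Up to a negligible error, $F$ is the average of $T$ over random assignments of features to slots. For each assignment $\mathbb ET=0$, by exchanging the classes.

Let $\mathcal U$ be the average over assignments without repetitions, and $\mathcal U'$ the average over those with repetitions. Two independent assignments of either kind share a feature with probability at most $D^2/d$. Hence both averages have norm $\tilde O(d^{-1/2})$. Repetitions have probability $\tilde O(1/d)$, so $\|F-\mathcal U\|=\tilde O(d^{-3/2})$.

Now $\mathcal U$ is a U-statistic in the columns. Its Hoeffding terms of order three and higher have total norm at most $(D/d)^{3/2}$.

Write $T$ as the sum of the increments $\delta_u$, with $\delta_u=0$ for steps that do not occur. Let $\tilde\delta_u$ be $\delta_u$ minus its conditional mean given the earlier steps. By Lemma 2(4), this centering changes the nonconstant part of $\mathcal U$ by $\tilde O(d^{-1.1})$. Every nonzero Hoeffding component of $\tilde\delta_u$ involves a slot of step $u$. Also, by Lemmas 2 and 5,
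$$\sum_u\|\tilde\delta_u\|\lesssim\sum_qR_q\big(\sqrt q\,2^{-q/2}+\sigma\big)=O(1).$$

The second-order term of $\mathcal U$ therefore has norm at most
$$\frac Cd\sum_u\sum_{b\in u}\sum_{a\ne b}\|(\tilde\delta_u)_{ab}\|,\tag{18}$$
where $a$ and $b$ range over slots.

Suppose $a$ belongs to a step $(q,i)$ with $i>C'R_q\log L$. Whether $a$ is used does not depend on its column. If it is unused, $\tilde\delta_u$ does not depend on that column either. Hence $\|(\tilde\delta_u)_{ab}\|\lesssim\mathbb P(a\text{ is used})^{1/2}$. For large $C'$, these terms sum to $o(1)$.

There are only $O(LR\log L)$ other slots. By Bessel's inequality and Cauchy–Schwarz, (18) is therefore $O(\sqrt{LR\log L}/d)=o(c_d/d)$.

Only the first-order term is left. Given its type, the current node is a uniformly chosen subset $N$ of the training set with that type. Thus $F=d^{-1}\sum_jf(\mathbf c_j)+o(c_d/d)$, where $\mathbb Ef=0$ and
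$$f(\mathbf c)=\sum_{m,p}G(m,p)\ \operatorname*{avg}_N\ M\,\mathbb E\big[\delta\mid\text{candidate 1}=\mathbf c|_N\big]+\tilde O(d^{-0.6}).\tag{19}$$

### 5. Averaging over samples

Let $n'=\lfloor\min(n_+,n_-,1/(20\sigma^2))\rfloor\asymp d$, and define
$$K=\frac1{c_d}\sum_{m\le n'}\sum_pG(m,p)K_{m,p}.$$
This kernel is centered in $x$ and polynomially bounded. Since $f$ and $f_K$ are both centered, (5) will follow from
$$\|f-c_df_K\|\lesssim\chi R\,\sigma=o(c_d/\sqrt d).\tag{20}$$

*Large nodes.* By Lemma 2(1), the terms of (19) with $m>n'$ have total norm at most
$$C\sum_{2^{q+1}>n'}R_q(\chi2^{-q/2}+\sigma).$$
If $\omega=0$, there are $O(\log\chi)$ such scales with $R_q\asymp L$, and $O(L)$ with $R_q=1$. If $\omega>0$, there are $O(1)$ such scales, since $n=O(d)$. In both cases the sum is $O(\chi R\sigma)$.

*Removing the signal from the competitors.* Let $m\le n'$. Replace the other $M-1$ candidates by pure noise. By (10) and Lemma 2(1), this costs $O(\beta\chi_m/\sqrt m)$. By (9), the conditional expectation in (19), multiplied by $M$, then equals $h$.

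*Orders zero and one.* Reversing all labels negates $h$. So when the types $(m,p)$ and $(m,-p)$ are averaged, the terms $h_\emptyset$ cancel. The terms $\sum_ih_i$, averaged also over $N$, give exactly $f_{K_{m,p}}$.

*The remainder.* To average over $N$, first choose a block of $n'$ samples from each class and then choose $N$ inside it. By Jensen's inequality, it suffices to bound the average $\bar h'$ of $h'$ within one block. Regard $\bar h'$ as a function of the training values, with values in $L^2(\gamma)$. Under $\mathbb P_0$,
$$\|\bar h'\|_2\le\frac m{n'}\|h\|_2,\qquad\|\bar h'\|_4\le\|h'\|_4\lesssim\|h\|_4\lesssim\frac{\chi_m}{\sqrt m}.$$
The first bound is the variance formula for a two-sample U-statistic with no terms of order below two. The second uses the fact that the first-order Hoeffding projection is bounded on $L^4$, uniformly in the number of variables [25]. Like every bounded operator on $L^4$, it extends boundedly to Hilbert-valued functions.

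Let $\Lambda$ now be the likelihood ratio of the whole block. By Hölder's inequality and interpolation,
$$\|\bar h'\|_{L^2(\mathbb P)}\le\|\Lambda\|_5^{1/2}\|\bar h'\|_{5/2}\lesssim\|\bar h'\|_2^{0.6}\|\bar h'\|_4^{0.4}\lesssim\beta^{0.6}\frac{\chi_m}{\sqrt m}=\sigma\chi_m\beta^{0.1}.$$
The errors from the competitors are smaller than this. By (17), $\chi_m=\chi$ at the visited nodes with $m\ge m_0$. Summing against $G$ gives a geometric series of total size $O(\chi R\sigma)$. This proves (20).

### 6. Proof of Proposition 1

It remains to evaluate $K$. By (11), the nodes with $m<m_0$ contribute at most
$$C\sum_{q\lesssim L^{c_0}}q^{C_1+1/2}\lesssim\sqrt L=o(c_d)$$
to the norm of $c_dK$. The second bound in (11) then gives $\|\int K\,d\gamma(x_0)\|\to0$.

The other visited types with $m\le n'$ are regular. Define a measure $\nu$ by placing mass $G(m,p)H_{m,p}/L$ at the point $(\log m)/L$ for each of them. We claim that $\nu$ converges weakly to Lebesgue measure on $[0,1]$.

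Each scale has mass $O(1/L)$, by Lemmas 3 and 5. So it suffices to test against a continuous function $\varphi$ with compact support in $(0,1)$. Along the ideal path, $(\log m)/L$ decreases from at least $1$ to $o(1)$, because (17) forces leaves to have size $\tilde O(1)$. By Lemma 2(2), its largest jump is at most $L^{-1/2}$ with probability tending to one. Hence the bounded Riemann sums
$$\frac1L\sum_{\rm steps}\varphi\Big(\frac{\log m}L\Big)\log\frac m{m'}$$
converge in mean to $\int_0^1\varphi$. On the support of $\varphi$ we have $\beta\le d^{-c}$. By (10), the conditional mean of $\log(m/m')$ there is $H_{m,p}+\tilde O(d^{-c})$. This proves the claim.

If $\omega>0$, take $c_d=L/H_\omega$. Lemma 3 gives $K\to K_\omega$.

If $\omega=0$, take $c_d=3\chi^2L/\pi^2$. Writing $\tau=aL$, Lemma 3 gives
$$K=\int\frac{\zeta^2}{\chi^2}\int_{-aL}^{aL}g_\ell\otimes g_\ell\,d\ell\ d\nu(a)+o(\sqrt L),\qquad\psi_K=\psi\int\frac{\zeta^2}{\chi^2}\,d\nu+o(1).$$
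The ratio $\zeta^2/\chi^2$ is bounded, and it tends to $1$ uniformly for $a$ bounded away from zero. The maps $a\mapsto L^{-1/2}\int_{-aL}^{aL}g_\ell\otimes g_\ell\,d\ell$ are uniformly $\frac12$-Hölder. We may therefore replace $\nu$ by Lebesgue measure, which yields (6) and $\psi_K\to\psi$. ∎

### 7. Proof of Proposition 2

Here $s=n$, and $\beta=O(1)$ at every node. By Lemma 4(1), the true and ideal paths have $\tilde O(1)$ steps w.o.p. The root has mean label $2\rho-1+o(1)$. Lemma 2(4) and the bound on repetitions in §4 then give $\mathbb EF=2\rho-1+o(1)$.

Two independent assignments share a feature with probability $\tilde O(1/d)$, so $\operatorname{Var}F=\tilde O(1/d)$. Thus $F\to2\rho-1$ in probability under $\mathbb P$. By contiguity, the same holds under either test label. The forest therefore predicts the larger class with probability tending to one. ∎
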